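# The Second Peak of Triple Descent Cannot Be Regularized Away

Claude

*Autonomous unpublished manuscript*

## Abstract

The peak of the double descent curve is widely understood as a symptom of too little regularization. Regression with the finite-width Neural Tangent Kernel (NTK) can show a second peak, when the width is comparable to the number of samples. We ask whether any training procedure removes it. We compute the exact high-dimensional test error of the *best* predictor in the span of the kernel at the training points, for fully connected networks of any fixed depth. This class contains ridge regression, stochastic gradient descent on any loss, early stopping and bagging, with arbitrary data-dependent tuning. For Gaussian inputs and a linear teacher, the best predictor is Bayes optimal if and only if the number of units in the network, inputs included, is asymptotically at most the number of samples. Beyond this threshold the error rises, and it returns to the Bayes error only at infinite width. The peak is present without label noise and survives every finite ensemble. In deep networks it can rise from zero error almost to the error of the zero predictor.

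## 1. Introduction

The test error of a learning machine need not decrease with its size. The best known example is double descent, in which the error spikes when the number of parameters $p$ reaches the number of samples $m$ (Belkin et al., 2019). In the standard solvable models this spike is avoidable. It comes from fitting noise with a nearly singular matrix, and a tuned ridge penalty makes the curve monotone (Nakkiran et al., 2021; Simon et al., 2024). Such results support a simple principle: a wider model is better, provided that it is trained properly.

Adlam & Pennington (2020a) found a second peak far inside the overparameterized regime. They studied ridge regression with the NTK of a one-hidden-layer network whose width $n_1$ and input dimension $n_0$ are proportional to $m$, so that $p$ is of order $m^2$. The error can rise and fall again near $n_1=m$, which gives *triple descent*. Their formulas describe one training rule. They do not say whether the second peak is the fault of that rule or of the model.

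We settle this by optimizing over all rules at once. Gradient methods move the linearized network only within the span of the $m$ functions $K(\mathbf x_i,\cdot)$, and we determine the least test error attainable in that span. The resulting curve still has a peak. At intermediate widths the span does not contain a good enough predictor, although it does for narrower and for wider networks.

### 1.1 Our Contributions

1. We derive the exact asymptotic test error of the optimal predictor in the span of the NTK, for any depth and a general class of Lipschitz activations (Theorem 1). No Gaussian equivalence is assumed.
2. We prove a sharp threshold. The Bayes error is attainable exactly when $\lim (n_0+n_1+\dots+n_L)/m\le 1$.
3. We prove that the optimal error is non-monotonic in the width at every noise level (Theorem 2), and that no finite ensemble removes the peak (Theorem 3).
4. For one hidden layer and large datasets, we find the position and height of the peak in closed form. The fast noiseless rate $m^{-2}$ of Adlam & Pennington is unattainable there by any rule in the class.
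5. We show that the optimal error at the peak approaches that of the zero predictor exponentially fast in the depth.

### 1.2 Related Work

Nakkiran et al. (2021) proved that optimal ridge regularization gives monotone risk in isotropic linear models. Mei & Montanari (2022) observed the same in their exact formulas for random features. Simon et al. (2024) derived monotonicity in the number of random features for general tasks, under a Gaussian universality ansatz. Ensembling and bagging also suppress the first peak (d'Ascoli et al., 2020a; Adlam & Pennington, 2020b). Other forms of multiple descent for ridge regression appear in d'Ascoli et al. (2020b) and Meng et al. (2024). Our results show that monotonicity in the width fails once all layers of the linearized network are trained, and that it fails for the whole class of rules.

Lower bounds for predictors in the span of the data go back at least to Warmuth & Vishwanathan (2005). Ghorbani et al. (2021) showed that kernel methods in high dimensions learn only low-degree polynomials. Those bounds concern targets that are hard for the infinite-width kernel. Our target is one that the infinite-width kernel learns optimally (cf. Cui et al., 2023), and the obstruction is created by finite width.

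Several of our tools are known. The reduction of the NTK Gram matrix to a sum of layerwise kernels is due to Adlam & Pennington (2020a) and, at any depth, Fan & Wang (2020). We need a version for the functions $K(\mathbf x_i,\cdot)$. Linearized covariances of deep random features appear in Cui et al. (2023) and Schröder et al. (2023). Dereziński et al. (2020) found the deterministic equivalent of a random projection that underlies our quantity $A$. Equivalents for products of resolvents appear in Bach (2024) and Atanasov et al. (2025). We prove the version we need by the leave-one-out method, under a quadratic form condition like that of Bai & Zhou (2008).

## 2. Preliminaries

### 2.1 Problem Setup and Notation

The inputs $\mathbf x_1,\dots,\mathbf x_m\sim\mathcal N(0,I_{n_0})$ are independent and form the columns of $X$. The label vector $Y$ has entries
$$y_i=\beta^\top\mathbf x_i/\sqrt{n_0}+\varepsilon_i,\qquad \beta\sim\mathcal N(0,I_{n_0}),\quad \varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2),$$
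with all variables independent and $\sigma_\varepsilon\ge0$. This is the linear teacher to which Adlam & Pennington reduce their model. The test error of a predictor $\hat y$ is
$$E(\hat y)=\mathbb E_{\beta,\varepsilon,\mathbf x}\big(\beta^\top\mathbf x/\sqrt{n_0}-\hat y(\mathbf x)\big)^2,$$
conditional on $X$ and the initial weights. The zero predictor has error $1$. The least error of any predictor built from the data is denoted $E_{\rm Bayes}$.

The network has $L\ge1$ hidden layers of widths $n_1,\dots,n_L$, and $n=n_0+\dots+n_L$ units in total. We fix $L$ and let $m\to\infty$ with
$$n_\ell/m\to r_\ell\in(0,\infty),\qquad \phi:=r_0,\qquad R:=r_0+\dots+r_L .$$

We write $\langle F\rangle=\frac1m\operatorname{tr}F$. For matrices or operators, $F\cong F'$ means that $F-F'$ has Hilbert–Schmidt norm $o_P(\sqrt m)$. The space $L^2$ is taken with respect to the input distribution. Constants $C$ do not depend on $m$, and "with high probability" means with probability tending to one.

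### 2.2 The Neural Tangent Kernel and Its Span

The network is
$$h_0=\mathbf x/\sqrt{n_0},\qquad h_\ell=\sigma(W_\ell h_{\ell-1})/\sqrt{n_\ell},\qquad N(\mathbf x)=W_{L+1}h_L .$$
The weights are independent centered Gaussians, of variance $1$ in $W_1,\dots,W_L$ and of variance $s>0$ in $W_{L+1}$.

**Assumption 1.** The activation $\sigma$ is Lipschitz. For $\xi\sim\mathcal N(0,1)$ it satisfies $\mathbb E\sigma(\xi)=0$, $\mathbb E\sigma(\xi)^2=1$ and $\zeta:=(\mathbb E\sigma'(\xi))^2\in(0,1)$.

This covers tanh and ReLU after centering and scaling. Replacing $\sigma(t)$ by $\sigma(-t)$ only flips the signs of weights, so we take $\mathbb E\sigma'(\xi)=\sqrt\zeta$. We put $\eta'=\mathbb E\sigma'(\xi)^2$, which is at least $1$ by the Gaussian Poincaré inequality.

Let $D_\ell=\operatorname{diag}\sigma'(W_\ell h_{\ell-1})$, $g_{L+1}=1$ and $g_\ell=D_\ell W_{\ell+1}^\top g_{\ell+1}/\sqrt{n_\ell}$. The NTK (Jacot et al., 2018) is
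$$K(\mathbf x,\mathbf x')=\sum_{\ell=0}^L(g_{\ell+1}\cdot g'_{\ell+1})(h_\ell\cdot h'_\ell),\tag{1}$$
where primes on vectors refer to $\mathbf x'$. For $L=1$ this is the kernel $K_1+K_2$ of Adlam & Pennington, with $s=\sigma_{W_2}^2$. We use their centered setting, in which the initial output is subtracted.

A *span method* is any measurable rule that, given the data and the weights, returns a predictor in
$$V=\operatorname{span}\{K(\mathbf x_1,\cdot),\dots,K(\mathbf x_m,\cdot)\}.$$
For the linearized network, the gradient of any loss on the training outputs is a combination of the $m$ parameter gradients at the training inputs. Gradient descent and SGD are therefore span methods, with any step sizes, momentum, stopping rule, or weight decay toward the initialization. So are ridge regression with a penalty of either sign, bagging, and self-distillation on the training inputs. All hyperparameters may depend on the data.

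We write $E_{\rm opt}$ for the least test error of a span method. We write $E_{\rm oracle}\le E_{\rm opt}$ for the least error when the rule is also told $\beta$.

## 3. Counting Units

A dimension count suggests what to expect. In high dimensions, the factors $g\cdot g'$ in (1) are nearly constant for distinct inputs. Each function $K(\mathbf x_i,\cdot)$ is then close to a linear combination of the $n$ units of the network. So $V$ lies approximately in a space of dimension $n$, even though there are order $m^2$ parameters.

If $n\le m$, the span fills this space, which contains the linear functions. A suitable rule can then cancel the nonlinear part of every hidden unit. If $n>m$, there are too few coefficients to do so, and fitting the teacher brings in unwanted nonlinear terms. As the width grows further, these terms average out over the units. The next sections make this picture exact.

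## 4. Overview of Techniques

### 4.1 Whitening the Hidden Layers

Let $\tilde\sigma(t)=(\sigma(t)-\sqrt\zeta\,t)/\sqrt{1-\zeta}$ be the normalized nonlinear part of the activation. Define
$$z(\mathbf x)=(z_0,\dots,z_L)\in\mathbb R^n,\qquad z_0=\mathbf x,\qquad z_\ell=\tilde\sigma(W_\ell h_{\ell-1}).$$
Let $Q_\ell:\mathbb R^n\to\mathbb R^{n_\ell}$ extract block $\ell$, and let $\Pi=Q_0^\top Q_0$. Then $h_\ell=M_\ell z/\sqrt m$ exactly, where
$$M_0=\sqrt{\tfrac m{n_0}}\,Q_0,\qquad M_\ell=\sqrt{\tfrac\zeta{n_\ell}}\,W_\ell M_{\ell-1}+\sqrt{\tfrac{(1-\zeta)m}{n_\ell}}\,Q_\ell .\tag{2}$$
Put $q_L=1$ and $q_\ell=s\zeta^{L-\ell}$ for $\ell<L$, and define
$$T=\sum_{\ell=0}^Lq_\ell M_\ell^\top M_\ell,\qquad a=s\sum_{j=1}^L\big((\eta')^j-\zeta^j\big)>0 .$$

Let $\bar z=\mathbb E_{\mathbf x}z(\mathbf x)$, and let $Z\in\mathbb R^{n\times m}$ have columns $(z(\mathbf x_i)-\bar z)/\sqrt m$. We use two maps into $L^2$:
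$$\mathcal K\alpha=\sqrt m\sum_i\alpha_iK(\mathbf x_i,\cdot),\qquad (\mathcal Lb)(\mathbf x)=b^\top\mathbf x .$$
The range of $\mathcal K$ is $V$, and $\mathcal L$ is an isometry onto the linear functions.

**Proposition 1.** With high probability, $\|Z\|\le C$ and $C^{-1}I\preceq T\preceq CI$. There is an isometry $U:\mathbb R^n\to L^2$, depending on the weights, such that
$$\mathcal K\cong UTZ,\qquad \mathcal L\cong UQ_0^\top,\qquad K(X,X)\cong aI+Z^\top TZ .\tag{3}$$

The proof needs only the behavior of the network on two independent inputs, which is why depth causes no difficulty.

### 4.2 Two Resolvents

The best span method projects the Bayes predictor onto $V$. The projection is a limit of resolvents of $TZZ^\top T$, while the Bayes predictor involves a resolvent of $XX^\top$. These two resolvents are correlated because they come from the same samples. Their correlation produces the term $B^2$ in Theorem 1.

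## 5. Asymptotic Optimal Test Error

We state the results here and prove them in the Supplemental Material. They depend on the architecture through two spectral measures of $T$.

**Proposition 2.** There are deterministic measures $\rho$ and $\nu$, compactly supported in $(0,\infty)$, such that for continuous $f$,
$$\tfrac1m\operatorname{tr}f(T)\to\int f\,d\rho,\qquad \tfrac1{n_0}\operatorname{tr}\Pi f(T)\to\int f\,d\nu$$
in probability. Their masses are $R$ and $1$, and $\rho-\phi\nu$ is a nonzero positive measure. Moreover $\int t\,d\rho=\sum_\ell q_\ell$ and $\int t\,d\nu=(1+sL)\zeta^L/\phi$.

Let $e\in[0,1)$ be the largest root of
$$e=\phi(1-e)(e+\sigma_\varepsilon^2).\tag{4}$$
If $R\le1$, set $A=B=0$. If $R>1$, define $\kappa>0$, $A$ and $B$ by
$$\int\frac{t^2}{t^2+\kappa}\,d\rho=1,\qquad A=\int\frac{\kappa}{t^2+\kappa}\,d\nu,\qquad B=\int\frac{\sqrt\kappa\,t}{t^2+\kappa}\,d\nu .\tag{5}$$

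**Theorem 1.** In probability, $E_{\rm Bayes}\to e$, $E_{\rm oracle}\to A$, and
$$E_{\rm opt}\to\mathcal E_{\rm opt}:=e+(1-e)\left(A-\frac{\phi\,e\,B^2}{1-\phi(1-e)(1-A)}\right).\tag{6}$$
We have $\mathcal E_{\rm opt}=e$ if $R\le1$, and $\mathcal E_{\rm opt}>e$ if $R>1$.

For comparison we record the error of ridge regression, $\hat y_\gamma=K(\cdot,X)(K(X,X)+\gamma I)^{-1}Y$. It has the form familiar from linear regression (Hastie et al., 2022). The case $L=1$ is the one computed by Adlam & Pennington.

**Proposition 3.** For $\gamma>0$, let $\tau>0$ solve $\frac{a+\gamma}\tau+\int\frac t{t+\tau}d\rho=1$, and let $\chi=\int\frac{t^2}{(t+\tau)^2}d\rho$. Then, in probability,
$$E(\hat y_\gamma)\to\mathcal E_\gamma:=\frac1{1-\chi}\left(\int\frac{\tau^2}{(t+\tau)^2}\,d\nu+\sigma_\varepsilon^2\chi\right).\tag{7}$$
The tuned error $\mathcal E_{\rm ridge}:=\inf_{\gamma>0}\mathcal E_\gamma$ is strictly larger than $e$ for all $r_1,\dots,r_L$.

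We now vary the width, taking $r_1=\dots=r_L=r$. Limits in $r$ are taken after $m\to\infty$, so even the narrow networks have $p\gg m$. Define
$$\sigma_0^2=\frac a{s\zeta^L},\qquad \sigma_\infty^2=\frac{1+s\sum_{j=1}^L(\eta')^j}{(1+sL)\zeta^L}-1 .$$

**Theorem 2.** Fix $\phi$, $s$, $L$, $\sigma$ and $\sigma_\varepsilon$.

(a) The excess error $\mathcal E_{\rm opt}-e$ is positive exactly when $r>(1-\phi)/L$. It tends to zero as $r\to0$ and as $r\to\infty$.

(b) If $\sigma_\varepsilon^2\ge\max(\sigma_0^2,\sigma_\infty^2)$, then $\mathcal E_{\rm ridge}\to e$ in both limits as well.

Thus the optimal error always rises and then falls. Under (b), ordinary ridge regression on a sufficiently narrow or sufficiently wide network beats every span method at a given $r>(1-\phi)/L$. For one hidden ReLU layer, the condition in (b) says that the signal-to-noise ratio is at most $1$.

Averaging over initializations leaves the span of a single network, so it needs a separate statement.

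**Theorem 3.** Suppose $r_1+\dots+r_L>1$, and fix $k\ge1$. Let $V^{(1)},\dots,V^{(k)}$ be the spans of $k$ independently initialized networks on the same data. There is $c>0$ such that, with high probability, every rule with values in $V^{(1)}+\dots+V^{(k)}$ has test error at least $e+c$.

The optimal ensemble is at least as good as one optimal member. By Theorem 2(a), its error is therefore non-monotonic too, even if the members are trained jointly.

**Remark 1.** Without centering, the predictor lies in $N+V$. The Bayes predictor has mean zero over the labels, so the optimal error becomes $E_{\rm opt}+\operatorname{dist}(N,V)^2$. The lower bounds remain valid.

**Remark 2.** Giving each layer its own fixed positive learning rate multiplies the $q_\ell$ by constants. The proofs of Theorems 1, 2(a) and 3 work for any positive $q_\ell$, so the threshold $R=1$ does not move.

## 6. Optimal Error in Special and Limiting Cases

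### 6.1 One Hidden Layer

For $L=1$ the equations are algebraic. Let $\psi=\phi/r$, $\mu=(1-\zeta)/\zeta$ and $\delta=\mu\psi$. Let $\mathrm{MP}_\psi$ be the Marchenko–Pastur limit of the spectrum of $W_1^\top W_1/n_1$. For $\omega>0$, put
$$\mathcal Z(\omega)=\int\Big(1+\frac s{i\omega}+\frac x{\delta+i\omega}\Big)^{-1}d\mathrm{MP}_\psi(x).$$

**Corollary 1.** The function $\mathcal Z$ satisfies
$$\frac1{\mathcal Z}=1+\frac s{i\omega}+\frac1{\delta+i\omega+\psi\mathcal Z}.\tag{8}$$
If $\phi+r>1$, then $A+iB=\mathcal Z(\omega)$ at the unique $\omega>0$ for which
$$1-\operatorname{Re}\mathcal Z+\mu\big(\operatorname{Re}\mathcal Z^{-1}-1\big)=1/\phi .\tag{9}$$

For example, take ReLU, for which $\mu=1-2/\pi$, with $s=1$, $\phi=1$ and no label noise. The Bayes error is zero. Solving (8) and (9) numerically gives the following values.

| $n_1/m$ | $\to0$ | $1/16$ | $1/4$ | $1$ | $4$ | $16$ | $\to\infty$ |
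|---|---|---|---|---|---|---|---|
| $\mathcal E_{\rm opt}$ | $0$ | $0.04$ | $0.12$ | $0.18$ | $0.10$ | $0.05$ | $0$ |

### 6.2 Large Dataset Limit

**Corollary 2.** For $L=1$ and fixed $r>1$,
$$\lim_{\phi\to0}\frac{\mathcal E_{\rm opt}}\phi=\sigma_\varepsilon^2+\frac{\mu\,(r-1)}{r\,\big(s^2+(1+s)^2(r-1)\big)} .\tag{10}$$
The second term has its unique maximum $\mu/(1+2s)^2$ at $r=(1+2s)/(1+s)$. In contrast, for fixed $\gamma$, the limits of $\mathcal E_\gamma$ as $r\to0$ and as $r\to\infty$ are both $\sigma_\varepsilon^2\phi+O(\phi^2)$.

At the standard initialization $s=1$, the peak is at $n_1=3m/2$. For small enough $\phi$, tuned ridge regression is non-monotonic whatever the noise level.

Without noise, narrow and wide networks have error $O((n_0/m)^2)$, which is the fast rate found by Adlam & Pennington. At $n_1=rm$ with $r>1$, every span method has error at least of order $n_0/m$. The ratio of the peak to the two ends is therefore unbounded.

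### 6.3 Large Depth Limit

**Corollary 3.** If $r_L>1$, then
$$\mathcal E_{\rm opt}\ge A\ge1-\frac{(1+sL)\,\zeta^L}{2\phi(1-\zeta)}\cdot\frac{r_L}{\sqrt{r_L-1}} .\tag{11}$$

Take ReLU with $L=30$, $s=1$, $m=2n_0$ and no noise. The optimal error is $0$ for widths up to $m/60$. It exceeds $0.97$ at width $2m$, even for a rule that knows the teacher. It tends to $0$ again at infinite width.

## 7. Conclusion

We computed the best test error that a linearized network can reach within the span of its tangent kernel. This error has a peak in the width, which begins when the number of units passes the number of samples. Part of the second peak of triple descent is therefore an error of approximation, and tuning the ridge, the loss or the stopping time cannot remove it.

Our results concern the linearized network, Gaussian inputs and a linear teacher. They do not cover methods that leave the span, such as data augmentation, coordinatewise preconditioning, freezing layers, or feature learning. We proved that the curve has a single peak only in the limit of Corollary 2.

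---

# Supplemental Material

## S1. Linearization of the kernel

### S1.1 Two independent inputs

**Lemma S1.** Let $\mathbf x,\mathbf x'$ be independent inputs, and take expectations over both inputs and all weights.

(a) The $2\times2$ Gram matrix $S_\ell$ of $(h_\ell,h'_\ell)$ satisfies $\mathbb E\|S_\ell-I\|^j=O(m^{-j/2})$ for every $j\ge1$.

(b) For $1\le\ell\le L$, we have $g_\ell\cdot g'_\ell\to s\zeta^{L-\ell+1}$ and $|g_\ell|^2\to s(\eta')^{L-\ell+1}$ in $j$th mean for every $j$.

(c) $\mathbb E|z|^2=n+o(m)$, $\ \mathbb E\,z\cdot z'=O(1)$, and $\mathbb E(z\cdot z')^2=n+o(m)$.

*Proof.* For a measurable $f$ of polynomial growth, let $\Psi_f(S)=\mathbb Ef(\xi,\xi')$ with $(\xi,\xi')\sim\mathcal N(0,S)$. This function grows polynomially in $S$. It is smooth near $S=I$, as one sees by differentiating the Gaussian density.

(a) The claim is standard for $\ell=0$. Given the previous layers, $S_\ell$ is an average of $n_\ell$ independent matrices whose moments are polynomially bounded in $S_{\ell-1}$. The entries of its conditional mean have the form $\Psi_f(S_{\ell-1})$, and this mean equals $I$ when $S_{\ell-1}=I$. The claim follows by induction and the Marcinkiewicz–Zygmund inequality.

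(b) We use the Gaussian conditioning argument familiar from NTK theory (Arora et al., 2019). By (a) and the conditional law of large numbers, $\frac1{n_\ell}\operatorname{tr}D_\ell D'_\ell\to\zeta$ in probability. Since $W_{L+1}$ is independent of $D_L$ and $D'_L$, this gives $g_L\cdot g'_L\to s\zeta$.

For $\ell<L$, let $P$ project onto the span of $h_\ell$ and $h'_\ell$. Let $W^\circ$ be an independent copy of $W_{\ell+1}$, and put $\widetilde W=W_{\ell+1}(I-P)+W^\circ P$. The vectors $g_{\ell+1},g'_{\ell+1}$ depend on $W_{\ell+1}$ only through $W_{\ell+1}P$. Hence $\widetilde W$ is a standard Gaussian matrix independent of $(g_{\ell+1},g'_{\ell+1},D_\ell,D'_\ell)$.

Write $g_{\ell+1}=\Xi W_{L+1}^\top$, where $\|\Xi\|=O_P(m^{-1/2})$ and $\Xi$ does not involve $W_{L+1}$. Then
$$(W_{\ell+1}-\widetilde W)^\top g_{\ell+1}=\big[P(W_{\ell+1}-W^\circ)^\top\Xi\big]W_{L+1}^\top .$$
The bracket has rank at most two and norm $O_P(1)$, and it is independent of $W_{L+1}$. So this vector has norm $O_P(1)$, and likewise for $g'_{\ell+1}$. Writing $\tilde w_i$ for the columns of $\widetilde W$, we obtain
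$$g_\ell\cdot g'_\ell=\frac1{n_\ell}\sum_i(D_\ell D'_\ell)_{ii}(\tilde w_i\cdot g_{\ell+1})(\tilde w_i\cdot g'_{\ell+1})+o_P(1)=\zeta\,g_{\ell+1}\cdot g'_{\ell+1}+o_P(1).$$
The same argument with $D_\ell^2$ handles $|g_\ell|^2$. Finally, $|g_\ell|\le C\prod_{i>\ell}(\|W_i\|/\sqrt m)$ has bounded moments of all orders, which gives convergence in $j$th mean.

(c) We have $\mathbb E\tilde\sigma(\xi)=\mathbb E\,\xi\tilde\sigma(\xi)=0$ and $\mathbb E\tilde\sigma(\xi)^2=1$. With (a), the last identity gives the first claim.

Now take $f(\xi,\xi')=\tilde\sigma(\xi)\tilde\sigma(\xi')$. Under $\mathcal N(0,I)$ this function is orthogonal to $1$, $\xi^2$, $\xi'^2$ and $\xi\xi'$. So $\Psi_f$ and its gradient vanish at $I$. Given the inputs and the previous layers, $z_\ell\cdot z'_\ell$ has mean $n_\ell\Psi_f(S_{\ell-1})$, which has bounded second moment by (a). Its conditional variance is $n_\ell(\Psi_{f^2}-\Psi_f^2)(S_{\ell-1})$, whose expectation is $n_\ell+o(m)$. The term $z_0\cdot z'_0$ has mean zero and variance $n_0$. Thus $z\cdot z'$ is a sum of martingale differences of total variance $n+o(m)$, plus a term with bounded second moment. ∎

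### S1.2 Proof of Proposition 1

With high probability $\|W_\ell\|\le C\sqrt m$ for all $\ell$, and we work on this event. Then $\|T\|\le C$. Solving (2) for $Q_\ell$ gives $|v|^2\le C\sum_\ell|M_\ell v|^2$, so $T\succeq C^{-1}I$.

The map $\mathbf x\mapsto z(\mathbf x)$ is $C$-Lipschitz. By the Poincaré inequality, $\Sigma=\operatorname{Cov}_{\mathbf x}z$ has norm at most $C$. For unit vectors $v$ and $\alpha$, the function $v^\top Z\alpha$ of $X$ is centered and $Cm^{-1/2}$-Lipschitz. Gaussian concentration and a union bound over nets give $\|Z\|\le C$ with high probability.

By Lemma S1(c), $\mathbb E|\bar z|^2=\mathbb E\,z\cdot z'=O(1)$ and
$$\mathbb E\|\mathbb E_{\mathbf x}zz^\top-I\|_F^2=\mathbb E(z\cdot z')^2-2\,\mathbb E|z|^2+n=o(m).$$
Hence $|\bar z|=O_P(1)$ and $\Sigma\cong I$.

Define $U_0v=v^\top(z(\cdot)-\bar z)\in L^2$. Then $U_0^*U_0=\Sigma$, so $U_0=U\Sigma^{1/2}$ for some isometry $U$. Since $\|\Sigma^{1/2}-I\|_F\le\|\Sigma-I\|_F$, we have $U_0\cong U$. This proves $\mathcal L=U_0Q_0^\top\cong UQ_0^\top$.

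Next, (1) and (2) give
$$K(\mathbf x,\mathbf x')-\tfrac1mz^\top Tz'=\sum_{\ell<L}(g_{\ell+1}\cdot g'_{\ell+1}-q_\ell)(h_\ell\cdot h'_\ell).$$
For independent inputs, the right side has second moment $o(1/m)$, by Lemma S1(a,b) and Cauchy–Schwarz. For $\mathbf x'=\mathbf x$ it tends to $a$ in mean square.

Replacing $K$ by $z^\top Tz'/m$ therefore changes $\mathcal K$ by an operator of expected squared Hilbert–Schmidt norm $m^2\cdot o(1/m)=o(m)$. The same holds for $K(X,X)$ once $aI$ is subtracted. Centering $z$ changes each of the two factors around $T$ by a rank-one operator of norm $|\bar z|=O_P(1)$. This proves (3). ∎

We also record a consequence. Let $v$ be a column of $Z$ and $F$ a fixed matrix. Conditional on the weights, the Poincaré inequality gives $\operatorname{Var}(v^\top Fv)\le C\|F\|^2/m$. The mean is $\langle F\Sigma\rangle$, which differs from $\langle F\rangle$ by at most $\|F\|\sqrt n\,\|\Sigma-I\|_F/m$. So there is a deterministic sequence $\delta_m\to0$ such that, for all weights in an event of high probability,
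$$\mathbb E_v\,|v^\top Fv-\langle F\rangle|^2\le\delta_m\|F\|^2\quad\text{for every }F.\tag{S1}$$
Whenever we apply Lemma S2 below, we condition on weights in this event.

### S1.3 Proof of Proposition 2

The moments $\langle T^j\rangle$ and $\langle\Pi T^j\rangle$ are linear combinations, with convergent coefficients, of normalized traces of words in the matrices $W_\ell/\sqrt m$ and their transposes. The expectations of these traces converge by Wick's formula (see Mingo & Speicher, 2017). Their variances vanish by the Poincaré inequality. The spectrum of $T$ lies in $[C^{-1},C]$ with high probability, so both measures converge. The difference $\rho-\phi\nu$ is the limit associated with $\langle(I-\Pi)f(T)\rangle$, so it is positive with mass $R-\phi$.

If $M$ is independent of $W_\ell$, then $\|W_\ell M\|_F^2/n_\ell=(1+o_P(1))\|M\|_F^2$. The two terms in (2) occupy disjoint columns. By induction, $\langle M_\ell^\top M_\ell\rangle\to1$ and $\langle\Pi M_\ell^\top M_\ell\rangle\to\zeta^\ell$. Since $\sum_\ell q_\ell\zeta^\ell=(1+sL)\zeta^L$, the first moments are as stated. ∎

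## S2. Deterministic equivalents

For a deterministic matrix $H\succeq0$, define
$$G=H^{1/2}(I+H^{1/2}ZZ^\top H^{1/2})^{-1}H^{1/2},\qquad \bar G=H(I+uH)^{-1},$$
where $u\in(0,1]$ is the unique solution of
$$u+\langle uH(I+uH)^{-1}\rangle=1 .\tag{S2}$$
The left side of (S2) has derivative at least $1$ in $u$. We have $\|G\|\le\|H\|$ and $u\ge1/(1+\langle H\rangle)$. For invertible $H$, $G=(H^{-1}+ZZ^\top)^{-1}$.

**Lemma S2.** Suppose the columns of $Z$ are i.i.d. and satisfy (S1). Let $H,H_1,H_2\succeq0$ and $F,F'$ be deterministic with bounded norms. Then, up to errors $o_P(1)$,
$$\langle FG\rangle=\langle F\bar G\rangle,\qquad \langle(I_m+Z^\top HZ)^{-1}\rangle=u,\tag{S3}$$
$$\langle FG_1F'G_2\rangle=\langle F\bar G_1F'\bar G_2\rangle+\frac{u_1u_2\langle F\bar G_1\bar G_2\rangle\langle\bar G_1F'\bar G_2\rangle}{1-u_1u_2\langle\bar G_1\bar G_2\rangle}.\tag{S4}$$
The errors are uniform given $\delta_m$, the norm bounds and a bound on $n/m$.

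*Proof.* Deleting or replacing a column changes $G$ by a matrix of rank at most two and bounded norm. So $\langle FG\rangle$ and $\langle FG_1F'G_2\rangle$ change by $O(1/m)$. By the Efron–Stein inequality their variances are $O(1/m)$, and it suffices to find their means.

Let $v$ be the first column, let $G^-$ be $G$ with that column deleted, and let $\hat u=(1+v^\top G^-v)^{-1}\in(0,1]$. The Sherman–Morrison formula gives
$$G=G^--\hat u\,G^-vv^\top G^-,\qquad v^\top G=\hat u\,v^\top G^- .$$
Put $\tilde u=(1+\mathbb E\langle G\rangle)^{-1}$ and $\tilde G=H(I+\tilde uH)^{-1}$. By (S1) and the variance bound, $\hat u-\tilde u\to0$ in mean square.

The identity $G-\tilde G=\tilde G(\tilde uI-ZZ^\top)G$ holds for invertible $H$, and by continuity for all $H$. Since the columns are exchangeable, (S1) gives
$$\mathbb E\langle F(G-\tilde G)\rangle=\tilde u\,\mathbb E\langle F\tilde GG\rangle-\mathbb E\big[\hat u\,v^\top G^-F\tilde Gv\big]=o(1).$$
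Taking $F=I$ shows that $\tilde u$ solves (S2) up to $o(1)$. Hence $\tilde u-u\to0$, which proves the first part of (S3). The diagonal entries of $(I_m+Z^\top HZ)^{-1}=I_m-Z^\top GZ$ are the values of $\hat u$ for the $m$ columns. This proves the second part.

For (S4), the same identity gives
$$\mathbb E\langle FG_1F'G_2\rangle=\mathbb E\langle F\bar G_1F'G_2\rangle+u_1\mathbb E\langle F\bar G_1G_1F'G_2\rangle-\mathbb E\,v^\top G_1F'G_2F\bar G_1v .$$
The last quadratic form equals
$$\hat u_1\,v^\top G_1^-F'G_2^-F\bar G_1v-\hat u_1\hat u_2\,(v^\top G_1^-F'G_2^-v)(v^\top G_2^-F\bar G_1v).$$
By (S1), each quadratic form here is close in mean square to its normalized trace. The first term then cancels the middle term in the previous display. Using (S3), we are left with
$$\mathbb E\langle FG_1F'G_2\rangle=\langle F\bar G_1F'\bar G_2\rangle+u_1u_2\langle F\bar G_1\bar G_2\rangle\,\mathbb E\langle G_1F'G_2\rangle+o(1).$$
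Set $F=I$, solve for $\mathbb E\langle G_1F'G_2\rangle$, and substitute back. The denominator stays away from zero because $u_1u_2\langle\bar G_1\bar G_2\rangle\le\langle u_1\bar G_1\rangle=1-u_1$. ∎

In the applications, the solutions of (S2) converge to the solutions of the limiting equations, by Proposition 2 and the derivative bound. We use the same letters for these limits.

## S3. Exact asymptotics for the optimal error

This section proves Theorem 1.

### S3.1 Decomposition of the error

Given $X$, the posterior mean $\bar\beta=\mathbb E[\beta\mid X,Y]$ is centered, with covariance
$$\Gamma=XX^\top(XX^\top+n_0\sigma_\varepsilon^2I)^{-1}.$$
If $\sigma_\varepsilon=0$, then $\Gamma$ is the projection onto the range of $X$. In both cases $0\preceq\Gamma\preceq I$, and $E_{\rm Bayes}=\frac1{n_0}\operatorname{tr}(I-\Gamma)$. Every predictor built from the data satisfies
$$E(\hat y)=E_{\rm Bayes}+\mathbb E\,\|\mathcal L\bar\beta/\sqrt{n_0}-\hat y\|_{L^2}^2 .$$
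Within $V$, the last term is minimized by orthogonal projection. With $\Delta=\mathcal L^*(I-P_V)\mathcal L$, we get
$$E_{\rm opt}=E_{\rm Bayes}+\tfrac1{n_0}\operatorname{tr}\Delta\Gamma,\qquad E_{\rm oracle}=\tfrac1{n_0}\operatorname{tr}\Delta .\tag{S5}$$

### S3.2 Regularizing the projection

A span method may use very large coefficients, so (3) cannot be substituted directly into $P_V$. For $\lambda>0$, put
$$\Delta_\lambda=\mathcal L^*\,\lambda(\mathcal K\mathcal K^*+\lambda)^{-1}\mathcal L .$$
The singular value decomposition of $\mathcal K$ shows that
$$\Delta_\lambda\succeq\Delta,\qquad \operatorname{tr}(\Delta_\lambda-\Delta)\le\operatorname{tr}\lambda(\mathcal K^*\mathcal K+\lambda)^{-1}.\tag{S6}$$

Both $\lambda(\mathcal K\mathcal K^*+\lambda)^{-1}$ and $\lambda(\mathcal K^*\mathcal K+\lambda)^{-1}$ are $\lambda^{-1/2}$-Lipschitz functions of $\mathcal K$ in Hilbert–Schmidt norm. This follows from the resolvent identity and the bound $\|\mathcal K^*(\mathcal K\mathcal K^*+\lambda)^{-1}\|\le1/(2\sqrt\lambda)$. Take $H_1=T^2/\lambda$. Then Proposition 1 gives
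$$\Delta_\lambda\cong\lambda\,Q_0T^{-1}G_1T^{-1}Q_0^\top,\qquad \lambda(\mathcal K^*\mathcal K+\lambda)^{-1}\cong(I_m+Z^\top H_1Z)^{-1}.$$

Let $\kappa_\lambda=\lambda/u_1$. Equation (S2) becomes
$$\frac\lambda{\kappa_\lambda}+\int\frac{t^2}{t^2+\kappa_\lambda}\,d\rho=1,$$
and we have
$$u_1\bar G_1=T^2(T^2+\kappa_\lambda)^{-1},\qquad \lambda T^{-1}\bar G_1T^{-1}=\kappa_\lambda(T^2+\kappa_\lambda)^{-1}.$$
Define $A_\lambda$ and $B_\lambda$ as in (5), with $\kappa_\lambda$ in place of $\kappa$. By (S3), $\frac1{n_0}\operatorname{tr}\Delta_\lambda\to A_\lambda$.

If $R\le1$, then $\kappa_\lambda\to0$ as $\lambda\to0$, and so $A_\lambda\to0$. Since $0\preceq\Delta\preceq\Delta_\lambda$, both normalized traces in (S5) tend to zero.

If $R>1$, then $\kappa_\lambda\to\kappa>0$. By (S3), the trace bound in (S6) is $m(\lambda/\kappa_\lambda+o_P(1))$. We may therefore replace $\Delta$ by $\Delta_\lambda$ in (S5), let $m\to\infty$, and then let $\lambda\to0$. In particular $E_{\rm oracle}\to A$.

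### S3.3 Correlation with the Bayes predictor

First suppose $\sigma_\varepsilon>0$. Put $b=n_0\sigma_\varepsilon^2/m$ and $H_2=\Pi/b$. Since $Q_0Z=X/\sqrt m$,
$$Q_0^\top(I-\Gamma)Q_0=bG_2,\qquad \bar G_2=\Pi/(b+u_2).$$
By (S3), $E_{\rm Bayes}$ converges to $b/(b+u_2)$. Equation (S2) shows that this number is the root $e\in(0,1)$ of (4). In the limit, therefore, $b\bar G_2=e\Pi$ and $u_2\bar G_2=(1-e)\Pi$.

Now
$$\tfrac1{n_0}\operatorname{tr}\Delta_\lambda\Gamma=A_\lambda-\frac{\lambda b}\phi\langle T^{-1}G_1T^{-1}G_2\rangle+o_P(1).$$
Apply (S4) with $F=F'=T^{-1}$. The quantities that enter have the limits
$$\lambda b\,\langle T^{-1}\bar G_1T^{-1}\bar G_2\rangle\to\phi eA_\lambda,\qquad u_1u_2\langle T^{-1}\bar G_1\bar G_2\rangle\to\frac{\phi(1-e)B_\lambda}{\sqrt{\kappa_\lambda}},$$
$$u_1u_2\langle\bar G_1\bar G_2\rangle\to\phi(1-e)(1-A_\lambda),\qquad \frac{\lambda b}{u_1u_2}\to\frac{\kappa_\lambda e}{1-e}.$$
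The matrix $\bar G_1$ commutes with $T$, so the two traces in the numerator of (S4) agree. Hence
$$\tfrac1{n_0}\operatorname{tr}\Delta_\lambda\Gamma\to(1-e)\left(A_\lambda-\frac{\phi eB_\lambda^2}{1-\phi(1-e)(1-A_\lambda)}\right).$$

For $R>1$, define
$$\theta:=1-\phi(1-A)=\int\frac{t^2}{t^2+\kappa}\,d(\rho-\phi\nu)>0 .$$
The denominator in (6) equals $\theta+e(1-\theta)\ge\theta$. Letting $\lambda\to0$ proves (6).

For the noiseless case, let $\Gamma_0$ and $e_0=\max(0,1-1/\phi)$ be the values at $\sigma_\varepsilon=0$. Since $X$ has full rank, $\frac1{n_0}\operatorname{tr}(I-\Gamma_0)\to e_0$. For $\sigma_\varepsilon>0$ we have $\Gamma_0\succeq\Gamma$ and $0\preceq\Delta\preceq I$, so
$$0\le\tfrac1{n_0}\operatorname{tr}\Delta(\Gamma_0-\Gamma)\le\tfrac1{n_0}\operatorname{tr}(\Gamma_0-\Gamma)\to e-e_0 .$$
The right side vanishes as $\sigma_\varepsilon\to0$, and (6) is continuous in $e$. So (6) holds at $\sigma_\varepsilon=0$ too.

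### S3.4 Strict positivity

Let $R>1$, so that $A>0$. By Cauchy–Schwarz, $B^2\le A(1-A)$, which reads $\phi B^2\le A(1-\theta)$. Therefore
$$\mathcal E_{\rm opt}-e\ge(1-e)A\left(1-\frac{e(1-\theta)}{\theta+e(1-\theta)}\right)\ge(1-e)A\theta>0 .$$
This completes the proof of Theorem 1. ∎

## S4. Exact asymptotics for ridge regression

This section proves Proposition 3. We have $\hat y_\gamma=\mathcal K(K(X,X)+\gamma)^{-1}Y/\sqrt m$. Take $H=T/(a+\gamma)$. Since $K(X,X)\succeq0$, Proposition 1 and the resolvent identity give
$$\mathcal K(K(X,X)+\gamma)^{-1}\cong UTZ(Z^\top TZ+a+\gamma)^{-1}=UGZ .$$
The covariance of $Y$ given $X$ has norm $O_P(1)$. So this substitution, together with $\mathcal L\cong UQ_0^\top$, changes the square root of the test error by $o_P(1)$.

Put $v=Q_0^\top\beta/\sqrt{n_0}$. Then $Y/\sqrt m=Z^\top v+\varepsilon/\sqrt m$, and the error vector in $\mathbb R^n$ is $-GH^{-1}v+GZ\varepsilon/\sqrt m$. Hence
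$$E(\hat y_\gamma)=\phi^{-1}\langle H^{-1}\Pi H^{-1}G^2\rangle+\sigma_\varepsilon^2\langle G-H^{-1}G^2\rangle+o_P(1).$$

With $\tau=(a+\gamma)/u$, equation (S2) is the stated equation for $\tau$. Also $H^{-1}\bar G=I-u\bar G=\tau(T+\tau)^{-1}$ and $u^2\langle\bar G^2\rangle\to\chi$. By (S4) with $F'=I$,
$$\langle FG^2\rangle=\frac{\langle F\bar G^2\rangle}{1-\chi}+o_P(1).$$
This gives the first term of (7). The coefficient of $\sigma_\varepsilon^2$ tends to
$$\frac{1-u}u-\frac{1-u-\chi}{u(1-\chi)}=\frac\chi{1-\chi}.$$

It remains to show that $\mathcal E_{\rm ridge}>e$. Since $a>0$, formula (7) extends continuously to $\gamma=0$. It tends to $1>e$ as $\gamma\to\infty$. So it suffices to prove $\mathcal E_\gamma>e$ for each $\gamma\ge0$. With $f(t)=t/(t+\tau)$, this inequality is equivalent to
$$\int(1-f)^2d\nu+(e+\sigma_\varepsilon^2)\int f^2d\rho>e .$$
It is clear if $e+\sigma_\varepsilon^2=0$. Otherwise put $d=\phi(e+\sigma_\varepsilon^2)$. Because $\rho-\phi\nu$ is positive and nonzero, the left side is strictly larger than $\int[(1-f)^2+df^2]\,d\nu$. The integrand is at least $d/(1+d)$, which equals $e$ by (4). ∎

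## S5. Limiting cases

### S5.1 Proof of Theorem 2

The positivity claim is part of Theorem 1. We first show that, in each of the two limits, there are $t_*>0$ and $a_*\ge0$ such that $\nu$ converges weakly to the point mass at $t_*$ and
$$\int f\,d\rho\to\phi f(t_*)+a_*f'(0)\tag{S7}$$
for every bounded smooth $f$ on $[0,\infty)$ with $f(0)=0$.

*Small width.* Every vector $Q_0^\top v$ with $W_1v=0$ is an eigenvector of $T$ with eigenvalue $q_0m/n_0$. So $\nu$ has mass at least $1-r/\phi$ at $t_*=s\zeta^L/\phi$. The measure $\rho-\phi\nu$ has mass $Lr\to0$. Thus (S7) holds with $a_*=0$.

*Large width.* The following bounds hold with high probability, with constants independent of $r$. For large $r$ we have $\|W_\ell\|\le3\sqrt{n_\ell}$, so (2) gives $\|M_\ell(I-\Pi)\|=O(r^{-1/2})$. Also
$$M_\ell Q_0^\top=\sqrt{\zeta^\ell m/n_0}\;\frac{W_\ell}{\sqrt{n_\ell}}\cdots\frac{W_1}{\sqrt{n_1}} .$$
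Each factor acts on a subspace of dimension $n_0$ that is independent of it. Its singular values on that subspace are $1+O(r^{-1/2})$. With $t_*=(1+sL)\zeta^L/\phi$, it follows that
$$\|T-t_*\Pi\|=O(r^{-1/2}),\qquad \|(I-\Pi)T(I-\Pi)\|=O(1/r).$$

The first bound gives the limit of $\nu$, and shows that the top $n_0$ eigenvalues are $t_*+O(r^{-1/2})$. By the second bound and the min-max principle, the other eigenvalues are $O(1/r)$. By Proposition 2, their sum divided by $m$ is $a_*+O(r^{-1/2})$, where $a_*=\sum_\ell q_\ell-\phi t_*$. Expanding $f$ at zero proves (S7).

*Part (a).* By (S7), the integral defining $\kappa$ converges pointwise to $\phi t_*^2/(t_*^2+\kappa)$. These functions decrease in $\kappa$, so the convergence is locally uniform.

If $\phi\le1$, then either $R\le1$ or $\kappa\to0$. In both cases $A\to0$, and $0\le\mathcal E_{\rm opt}-e\le A$.

If $\phi>1$, then $\kappa\to(\phi-1)t_*^2$. Both $A$ and $\phi B^2$ tend to $1-1/\phi$, and the denominator in (6) tends to $e>0$. The bracket in (6) therefore tends to zero.

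*Part (b).* Fix $\gamma\ge0$ and put $\Lambda=(a+a_*+\gamma)/(\phi t_*)$. By (S7) and monotonicity, $\tau/(t_*+\tau)$ converges to the root $w\in(0,1)$ of the first equation below, and (7) gives the second:
$$w=\phi(1-w)(w+\Lambda),\qquad \mathcal E_\gamma\to\frac{w^2+\sigma_\varepsilon^2\phi(1-w)^2}{1-\phi(1-w)^2}.\tag{S8}$$
At $\gamma=0$, the number $\Lambda$ equals $\sigma_0^2$ in the narrow limit and $\sigma_\infty^2$ in the wide limit. Under the hypothesis we can therefore choose $\gamma\ge0$ with $\Lambda=\sigma_\varepsilon^2$. Then $w=e$, and by (4) the numerator in (S8) equals $e(1-\phi(1-e)^2)$. So $e\le\mathcal E_{\rm ridge}\le\mathcal E_\gamma\to e$. ∎

### S5.2 Proof of Corollary 1

The numbers $A$ and $B$ do not change when $T$ is multiplied by a constant. Let $\widehat W=W_1/\sqrt{n_1}$. After multiplying by $n_0/(m\zeta)$, and identifying $n_0/n_1$ with its limit $\psi$,
$$T=\begin{pmatrix}sI+\widehat W^\top\widehat W&\sqrt\delta\,\widehat W^\top\\ \sqrt\delta\,\widehat W&\delta I\end{pmatrix}.$$

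Put $w=i\omega$. By block inversion, the diagonal blocks of $w(T+w)^{-1}$ are
$$F=\Big(1+\frac sw+\frac{\widehat W^\top\widehat W}{\delta+w}\Big)^{-1}\qquad\text{and}\qquad \frac w{\delta+w}I+\frac\delta{(\delta+w)^2}\widehat WF\widehat W^\top .$$
The first block gives $\int\frac w{t+w}d\nu=\mathcal Z(\omega)$. At $\omega=\sqrt\kappa$ this is $A+iB$.

The Stieltjes transform $\mathfrak m(y)=\int(x+y)^{-1}d\mathrm{MP}_\psi(x)$ satisfies $1/\mathfrak m=y+1/(1+\psi\mathfrak m)$ for $\operatorname{Re}y>0$. We have $\mathcal Z=(\delta+w)\,\mathfrak m(y)$ at $y=(1+s/w)(\delta+w)$, whose real part is $\delta+s$. This proves (8).

By (8), the limit of $\frac1{n_0}\operatorname{tr}(F\widehat W^\top\widehat W)/(\delta+w)$ is $1-(1+s/w)\mathcal Z=\mathcal Z/(\delta+w+\psi\mathcal Z)$. Adding the traces of the two blocks, we obtain
$$\int\frac t{t+w}\,d\rho=\phi(1-\mathcal Z)+\frac{r\delta}{\delta+w+\psi\mathcal Z}.$$
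The real part of the left side is $\int t^2/(t^2+\omega^2)\,d\rho$. By (8) and $r\delta=\mu\phi$, the real part of the right side is $\phi$ times the left side of (9). So (9) is the equation for $\kappa=\omega^2$. ∎

### S5.3 Proof of Corollary 2

The rescaled matrix $T$ has the eigenvalue $\delta$ with multiplicity at least $n_1-n_0$, and at most $2n_0$ other eigenvalues. The equation for $\omega$ is therefore $r\delta^2/(\delta^2+\omega^2)=1+O(\phi)$. Hence $\omega/\delta\to v:=\sqrt{r-1}$.

As $\phi\to0$, we have $\delta\to0$ and the support of $\mathrm{MP}_\psi$ shrinks to $\{1\}$. So
$$\frac{\mathcal Z}\delta\to\Big(\frac s{iv}+\frac1{1+iv}\Big)^{-1},\qquad \frac A\delta\to\frac{v^2}{s^2+(1+s)^2v^2}.$$
Since $\delta=\mu\phi/r$, $B=O(\phi)$ and $e=\sigma_\varepsilon^2\phi+O(\phi^2)$, equation (6) gives (10).

The second term of (10) equals
$$\frac{\mu}{s^2/v^2+(1+s)^2v^2+s^2+(1+s)^2}.$$
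The denominator is minimized at $v^2=s/(1+s)$, where it equals $(1+2s)^2$. The last claim of the corollary follows from (S8), in which $w=O(\phi)$. ∎

### S5.4 Proof of Corollary 3

Since $M_{L-1}Q_L^\top=0$, equation (2) gives $M_LM_L^\top\succeq(1-\zeta)(m/n_L)I$. As $T\succeq M_L^\top M_L$, the measure $\rho$ has mass at least $r_L$ on $[(1-\zeta)/r_L,\infty)$. Equation (5) then forces $\sqrt\kappa\ge(1-\zeta)\sqrt{r_L-1}/r_L$. Finally,
$$1-A=\int\frac{t^2}{t^2+\kappa}\,d\nu\le\frac1{2\sqrt\kappa}\int t\,d\nu=\frac{(1+sL)\zeta^L}{2\phi\sqrt\kappa}.$$
Together with $E_{\rm opt}\ge E_{\rm oracle}$, this gives (11). ∎

## S6. Ensembles

This section proves Theorem 3. Let $z$ now consist of $\mathbf x$ followed by the hidden blocks of all $k$ networks. Lemma S1(c) holds for this vector with the same proof, revealing the networks one after another. The proof of Proposition 1 then gives a single isometry $U$ with
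$$\mathcal L\cong UQ_0^\top,\qquad \mathcal K:=[\mathcal K^{(1)},\dots,\mathcal K^{(k)}]\cong U\Phi .$$
Here the $j$th block column of $\Phi$ is $T^{(j)}Z^{(j)}$ padded with zeros, and $\|\Phi\|\le C$ with high probability.

Let $P_{\rm lin}=\mathcal L\mathcal L^*$ be the projection onto the linear functions. Then $(I-P_{\rm lin})\mathcal K\cong U(I-\Pi)\Phi$. Apart from zero rows, $(I-\Pi)\Phi$ is block diagonal, with one block $(I-\Pi)T^{(j)}Z^{(j)}$ for each network.

Fix a small $\lambda>0$. The constants below do not depend on $\lambda$. For one network, take $H=T(I-\Pi)T/\lambda$. This matrix has $n-n_0$ eigenvalues of size at least $1/(C\lambda)$. Since $\lim(n-n_0)/m>1$, equation (S2) forces $u\le C\lambda$. By (S3), with high probability each block has at most $C\lambda m$ singular values below $\sqrt\lambda$.

An operator of Hilbert–Schmidt norm $o(\sqrt m)$ has norm $o(1)$ on a subspace of codimension $o(m)$. So, with high probability, there is a subspace $\mathcal S\subset\mathbb R^{km}$ of codimension at most $C\lambda m$ on which
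$$\|(I-P_{\rm lin})\mathcal K\alpha\|\ge\tfrac12\sqrt\lambda\,|\alpha|,\qquad \|\mathcal K\alpha\|\le C|\alpha| .$$
Put $V'=\mathcal K\mathcal S$. These bounds give $\|P_{\rm lin}P_{V'}\|^2\le1-\lambda/C$, and hence $\mathcal L^*(I-P_{V'})\mathcal L\succeq(\lambda/C)I$.

The space $V'$ has codimension at most $C\lambda m$ in $V=V^{(1)}+\dots+V^{(k)}$. Therefore the positive semidefinite matrix $\Delta=\mathcal L^*(I-P_V)\mathcal L$ has at most $C\lambda m$ eigenvalues below $\lambda/C$. Since $0\preceq\Gamma\preceq I$,
$$\tfrac1{n_0}\operatorname{tr}\Delta\Gamma\ge\frac\lambda C\cdot\frac{\operatorname{tr}\Gamma-C\lambda m}{n_0}\to\frac\lambda C\Big(1-e-\frac{C\lambda}\phi\Big).$$
The limit is positive for small $\lambda$. The decomposition (S5) applies to this larger space $V$, and the theorem follows. ∎
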